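\documentclass[a4paper,10pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theo}{Theorem}
\newtheorem{known}{Theorem}
\renewcommand{\theknown}{\Alph{known}}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{lema}{Lemma}
\def\E{\mathbf{E}}
\def\P{\mathbf{P}}
\def\R{\mathbb{R}}
\def\M{\mathcal{M}}
\def\F{\mathcal{F}}
\def\U{\mathcal{U}}
\def\Di{\mathrm{Diam}}
\def\va{\varepsilon}

\begin{document}

\title{\bf An almost lossless ultrametric form of the majorizing measure theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In its ultrametric form, the majorizing measure theorem provides an approximately ultrametric set of indices that carries a fixed fraction of the expected supremum of a Gaussian process. We show that this fraction can be taken arbitrarily close to one. For every sample bounded centered Gaussian process and every $D\ge16$, some set of ultrametric distortion at most $D$ carries a fraction $1-K/D$, where $K$ is universal. On finite index sets we prove versions for every prescribed distribution of the index and for every mean function. An example shows that a loss of order $D^{-2}$ can be unavoidable. The main tool is a local concentration inequality for the argument maximum.
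\end{abstract}

\section{Introduction}

Let $X(t)$, $t\in T$, be a centered Gaussian process with canonical distance
$$
d(s,t)=(\E(X(s)-X(t))^2)^{1/2}.
$$
We identify points at distance zero and write $B(t,\va)$ for closed balls. The quantity $\E\sup_TX$ is the supremum of the expected maxima over finite subsets, and the process is sample bounded when it is finite. Logarithms are natural. The letters $K,K_1,K_2$ stand for universal constants, and the value of $K$ may differ between occurrences.

For a probability measure $\mu$ on $T$ put
$$
\M(\mu,\mu)=\int_T\int_0^\infty\sqrt{\log\frac1{\mu(B(t,\va))}}\,d\va\,\mu(dt).
$$
If $T$ is finite, the maximum of $X$ is almost surely attained at a single point, whose distribution we denote by $\mu_T$. Bednorz \cite[Theorems 3 and 4]{Bed} proves the theorem of Fernique \cite{Fer} and Talagrand \cite{Tal} in the following form.

\begin{known}\label{A}
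If $T$ is finite, then
$$
K^{-1}\sup_\mu\M(\mu,\mu)\le\E\max_TX\le K\M(\mu_T,\mu_T).
$$
\end{known}

The original proof of the lower bound also shows where the supremum comes from. Call $S\subset T$ \emph{$D$-ultrametric} if there is an ultrametric $\rho$ on $S$ with $d\le\rho\le Dd$. Up to the factor $D$, such a set is the set of leaves of a tree. The next statement is contained in \cite{Tal}; see also \cite[Section 1.1.1]{MN}.

\begin{known}\label{B}
There are universal constants $D_0$ and $c>0$ such that every finite $T$ contains a $D_0$-ultrametric set $S$ with $\E\max_SX\ge c\,\E\max_TX$.
\end{known}

Mendel and Naor \cite{MN} deduced Theorem \ref{B} from their ultrametric skeleton theorem. For any probability measure $\mu$, that theorem gives a $K/\eta$-ultrametric set carrying a probability measure $\nu$ with $\nu(B(t,\va))\le\mu(B(t,C_\eta\va))^{1-\eta}$. They point out that for $\mu=\mu_T$ the skeleton reflects the location of the maximum. Their deduction recovers the value of the maximum only up to a constant factor, because of the dilation $C_\eta$ and the passage through the majorizing measure functional.

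Our main result removes this factor.

\begin{theo}\label{main}
Let $X(t)$, $t\in T$, be a sample bounded centered Gaussian process and let $D\ge16$. There is a finite $D$-ultrametric set $S\subset T$ such that
\begin{equation}\label{eq:main}
\E\max_SX\ge\Big(1-\frac KD\Big)\E\sup_TX.
\end{equation}
If $T$ is finite, then $S$ can be chosen so that in addition
\begin{equation}\label{eq:main2}
\E\max_TX\le\E\max_SX+\frac KD\,\M(\mu_T,\mu_T).
\end{equation}
\end{theo}

Thus the lower bound of Theorem \ref{A}, with any constant for which it is valid, already holds on a $D$-ultrametric subset up to the factor $1-K/D$. Since $S\subset T$, the maximum over $S$ also approximates the supremum as a random variable in $L^1$. In geometric terms, every convex body, in any dimension, has a finite $K/\eta$-ultrametric set of extreme points whose convex hull keeps a fraction $1-\eta$ of its mean width.

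A different approximation of Gaussian suprema is given by the sparsification theorems of \cite{DNOS,Nad}. They control the number of points, and they replace the small scales of the process by deterministic shifts. No shifts are allowed in Theorem \ref{main}, so all the scales that contribute to the supremum must survive in $S$.

Liu \cite{Liu} recently refined the majorizing measure theorem to each fixed distribution of the index. He showed that Fernique's functional
$$
\F(\mu)=\sup\{\E X(\tau):\ \tau\mbox{ is a random index with distribution }\mu\}
$$
is comparable to a rate-distortion integral of $\mu$. Related developments are in \cite{vH,Zad}. Our theorem holds at this level too. Here and below the probability space may be enlarged.

\begin{theo}\label{law}
Let $T$ be finite, let $\mu$ be a probability measure on $T$ and let $D\ge16$. There exist a random $D$-ultrametric set $S\subset T$, independent of $X$, and a random index $\tau\in S$ with distribution $\mu$, such that
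$$
\F(\mu)-\E X(\tau)\le\frac KD\min\{\F(\mu),\M(\mu,\mu)\}.
$$
\end{theo}

Both theorems follow from a pointwise statement for processes with an arbitrary mean. For a probability measure $\omega$ on $T$ define
$$
\sigma_\omega(t)=\int_0^\infty\chi\Big(\log\frac1{\omega(B(t,\va))}\Big)d\va,\qquad\chi(x)=\min\{x,\sqrt x\}.
$$

\begin{theo}\label{mean}
Let $T$ be finite, let $\omega$ be a probability measure with support $T$ and let $D\ge16$. For every $m:T\to\R$ there is a nonempty $D$-ultrametric set $S\subset T$ such that
$$
\E\max_{t\in S}\Big(X(t)+m(t)+\frac KD\sigma_\omega(t)\Big)\ge\E\max_{t\in T}\big(X(t)+m(t)\big).
$$
\end{theo}

Finally, a loss polynomial in $1/D$ cannot be avoided.

\begin{theo}\label{sphere}
For every $D\ge1$ there is a centered Gaussian process with $0<\E\sup_TX<\infty$ such that every nonempty $D$-ultrametric set $S\subset T$ satisfies
$$
\E\sup_SX\le\Big(1-\frac1{64D^2}\Big)\E\sup_TX.
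$$
\end{theo}

The distortion needed to keep a fraction $1-\eta$ for all processes therefore lies between $1/(8\sqrt\eta)$ and $K/\eta$. We do not determine the exact exponent.

The proof of Theorem \ref{mean} deletes thin shells from $T$ and pays for each deletion by slightly raising the mean nearby. The difficulty is that the cost must be measured on the event that the maximum falls in a given small region. This event may be very rare, and ordinary Gaussian concentration gives a bound that worsens with its rarity. In Section \ref{s:tools} we prove a bound that depends only on the diameter of the region and on a ratio of probabilities inside it. Section \ref{s:exchange} computes the price of one deletion. Section \ref{s:partition} treats one scale, using the ball growing scheme of Leighton and Rao \cite{LR}, which is also familiar in metric Ramsey theory \cite{Bar}. Theorem \ref{mean} is proved in Section \ref{s:ultra}. In Section \ref{s:dual} we derive Theorems \ref{law} and \ref{main} from the duality between means and distributions, which is used in a similar way in \cite{vH}. Only that section uses Theorem \ref{A}. Theorem \ref{sphere} is proved in Section \ref{s:sphere}.

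\section{Gaussian tools}\label{s:tools}

Until Section \ref{s:sphere} the set $T$ is finite unless stated otherwise. We may assume that $T\subset\R^n$ and $X(t)=\langle g,t\rangle$, where $g$ has the standard Gaussian distribution $\gamma$, with density $\varphi$. Then $d$ is the Euclidean distance.

We use the following facts of McCann \cite{McC}; see also \cite[Chapters 4 and 5]{Vil}. Given probability densities $\rho_0,\rho_1$ on $\R^n$, there is a gradient $\Psi$ of a convex function that pushes $\rho_0$ forward to $\rho_1$. For $0<\theta\le1$ the image of $\rho_0$ under $\Psi_\theta=(1-\theta)\mathrm{Id}+\theta\Psi$ has a density $\rho_\theta$, and
$$
\rho_0(y)=\rho_\theta(\Psi_\theta(y))\det\big((1-\theta)I+\theta\nabla\Psi(y)\big)\quad\mbox{for $\rho_0$-almost every }y.
$$
Here $\nabla\Psi$ is the positive semidefinite Hessian in the sense of Alexandrov. The concavity of $\log\det$ gives
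\begin{equation}\label{eq:mccann}
\rho_\theta(\Psi_\theta(y))\le\rho_0(y)^{1-\theta}\rho_1(\Psi(y))^\theta .
\end{equation}
The following consequence is standard; compare \cite{CMS}.

\begin{lema}\label{transport}
Let $E_0,E_1$ be Borel sets of positive measure. There is a Borel map $\Psi:E_0\to E_1$, defined almost everywhere, such that for $0<\theta<1$ and Borel sets $P\subset E_0$ and $G\supset\Psi_\theta(P)$,
$$
\gamma(G)\ge\Big(\frac{\gamma(E_1)}{\gamma(E_0)}\Big)^\theta\int_P\exp\Big(\frac{\theta(1-\theta)}2|\Psi(y)-y|^2\Big)\gamma(dy).
$$
\end{lema}

\begin{proof}
Take $\rho_i=\varphi1_{E_i}/\gamma(E_i)$. Then
$$
\gamma(G)\ge\int_{G\cap\{\rho_\theta>0\}}\frac{\varphi}{\rho_\theta}\,\rho_\theta\ge\int_P\frac{\varphi(\Psi_\theta(y))}{\rho_\theta(\Psi_\theta(y))}\,\rho_0(y)\,dy.
$$
Now apply (\ref{eq:mccann}) and the identity
$$
\varphi((1-\theta)y+\theta y')=\varphi(y)^{1-\theta}\varphi(y')^\theta e^{\theta(1-\theta)|y-y'|^2/2}
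$$
with $y'=\Psi(y)$.
\end{proof}

Fix a mean $m:T\to\R$. For $t\in T$ and nonempty $A\subset T$ write
$$
Z_t(y)=\langle y,t\rangle+m(t),\qquad Z_A=\max_{t\in A}Z_t,\qquad\Phi(A,m)=\E Z_A(g).
$$
In this section and the next, $\mu$ denotes the distribution of the argument maximum of $X+m$ on $T$. Ties have probability zero because the points of $T$ are distinct.

The next proposition bounds the margin by which a set $A$ wins, provided that some nearby set wins at least as often. It assumes nothing about the rest of $T$, and $\mu(A)$ may be arbitrarily small.

\begin{prop}\label{margin}
Let $A,B\subset T$ be disjoint, with $\Di(A\cup B)\le r$ and $0<\mu(A)\le\mu(B)$. Put $h=\log(\mu(B)/\mu(A))$. Then for all $x\ge0$,
$$
\P\big(Z_A(g)-Z_{T\setminus A}(g)\ge x\big)\le\mu(A)\exp\Big(1-\frac x{32r}\max\Big\{\sqrt h,\frac x{2r}\Big\}\Big).
$$
\end{prop}

\begin{proof}
Let $f=Z_A-Z_{T\setminus A}$, $p(x)=\gamma(f\ge x)$ and $E_1=\{Z_B=Z_T\}$. Thus $p(0)=\mu(A)$ and $\gamma(E_1)=\mu(B)$.

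We first show that $f$ decreases at rate at most $r$ along any segment that ends in $E_1$. Let $y\in\R^n$, $y'\in E_1$ and $0\le\theta\le1$. Choose $s\in A$ with $Z_s(y)=Z_A(y)$ and $t\in B$ with $Z_t(y')=Z_T(y')$. Since $Z_s$ is affine and $Z_{T\setminus A}$ is convex,
$$
f((1-\theta)y+\theta y')\ge(1-\theta)f(y)+\theta\big(Z_s(y')-Z_t(y')\big).
$$
The function $Z_s-Z_t$ is $r$-Lipschitz, and its value at $y$ is at least $f(y)$ because $t\notin A$. Hence
\begin{equation}\label{eq:segment}
f((1-\theta)y+\theta y')\ge f(y)-\theta r|y-y'|.
\end{equation}
Taking $\theta=1$ and using $f(y')\le0$, we also get
\begin{equation}\label{eq:far}
|y-y'|\ge f(y)/r.
\end{equation}

Next we prove that
\begin{equation}\label{eq:double}
p(x-16r/L)\ge e\,p(x)\quad\mbox{whenever }x\ge0\mbox{ and }4\le L\le\max\{\sqrt h,x/r\}.
\end{equation}
We may assume $p(x)>0$. Apply Lemma \ref{transport} to $E_0=\{f\ge x\}$ and $E_1$, noting that $\gamma(E_1)/\gamma(E_0)\ge e^h$. Put $\ell(y)=|\Psi(y)-y|$ and split $E_0$ into
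$$
P_0=\{\ell<2L\},\qquad P_j=\{2^jL\le\ell<2^{j+1}L\},\quad j\ge1.
$$
Fix $j\ge0$ with $\gamma(P_j)\ge2^{-j-1}p(x)$. On $P_j$ we have
$$
h+\ell^2/4\ge4^jL^2/4.
$$
For $j\ge1$ this is clear. For $j=0$, either $h\ge L^2$, or $\ell\ge x/r\ge L$ by (\ref{eq:far}).

Take $\theta=8\cdot2^{-j}L^{-2}\le1/2$. By (\ref{eq:segment}), the set $\Psi_\theta(P_j)$ lies in $\{f\ge x-16r/L\}$. Moreover, on $P_j$,
$$
\theta h+\theta(1-\theta)\ell^2/2\ge\theta(h+\ell^2/4)\ge2^{j+1}.
$$
Lemma \ref{transport} now gives $p(x-16r/L)\ge2^{-j-1}\exp(2^{j+1})p(x)$, which implies (\ref{eq:double}).

Finally, given $x\ge0$, let $L=\max\{\sqrt h,x/(2r)\}$ and $k=\lfloor xL/(32r)\rfloor$. It suffices to show $p(x)\le e^{-k}p(0)$, which is trivial for $k=0$. If $k\ge1$, then $2rL^2\ge xL\ge32r$, so $L\ge4$. The points $x-16ir/L$, $0\le i\le k$, are all at least $x/2$. We can therefore apply (\ref{eq:double}) $k$ times.
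\end{proof}

\begin{coro}\label{delete}
Under the assumptions of Proposition \ref{margin},
$$
\Phi(T,m)-\Phi(T\setminus A,m)\le\frac{K_1r\,\mu(A)}{\sqrt{1+h}}.
$$
\end{coro}

\begin{proof}
The left side equals $\int_0^\infty p(x)\,dx$. By Proposition \ref{margin} this is at most $e\,r\mu(A)\min\{32/\sqrt h,4\sqrt\pi\}$.
\end{proof}

\section{The exchange inequality}\label{s:exchange}

We will use three elementary facts without further comment. Deleting a set of $\mu$-measure zero does not change $\Phi$. Deleting points does not decrease the probability that a remaining point is the argument maximum. Raising the mean by $a\ge0$ on a set $C$ increases $\Phi$ by at least $a\mu(C)$.

\begin{prop}\label{exchange}
Let $C,N$ be disjoint subsets of a set $W\subset T$ with $\Di(W)\le r$, and suppose $\mu(C)>0$. Put
$$
H=\log\frac{\mu(W)}{\mu(C)},\qquad H'=\log\frac{\mu(W)}{\mu(C\cup N)}.
$$
Then $\Phi(T\setminus N,m+a1_C)\ge\Phi(T,m)$ for
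$$
a=K_2r\big(\sqrt{1+H}-\sqrt{1+H'}\big).
$$
\end{prop}

\begin{proof}
Let $\Lambda=H-H'=\log(1+\mu(N)/\mu(C))$. Since
$$
\Lambda/\sqrt{1+H}\le2\big(\sqrt{1+H}-\sqrt{1+H'}\big),
$$
it is enough to show that $a=Kr\Lambda/\sqrt{1+H}$ works. We may assume $\mu(N)>0$.

Suppose first that $\mu(N)\le\mu(C)$. Then $\mu(W\setminus N)\ge\max\{\mu(N),\mu(W)/2\}$. Apply Corollary \ref{delete} with $A=N$ and $B=W\setminus N$. Here $h\ge\max\{0,H-\log2\}$, so $1+h\ge(1+H)/2$. The loss from deleting $N$ is therefore recovered by raising the mean on $C$ by
\begin{equation}\label{eq:first}
\frac{\sqrt2K_1r}{\sqrt{1+H}}\cdot\frac{\mu(N)}{\mu(C)}.
\end{equation}
This suffices, because $\Lambda\le\log2$ and so $\mu(N)/\mu(C)=e^\Lambda-1\le2\Lambda$.

Suppose now that $\mu(N)>\mu(C)$. Then $\Lambda>\log2$, so $1+\Lambda\le3\Lambda$. Let $\mu_u$ be the distribution of the argument maximum for the mean $m+u1_C$. The function $u\mapsto\mu_u(C)-\mu_u(N)$ is continuous, is negative at $0$ and tends to $1$ as $u\to\infty$. Fix $u>0$ with $\mu_u(C)=\mu_u(N)=:q$. We have
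$$
\mu(C)\le q\le\mu(N)\le e^\Lambda\mu(C),\qquad\mu_u(W)\ge\mu(W).
$$
Consequently $H_u:=\log(\mu_u(W)/q)\ge H-\Lambda$.

To bound $u$, apply Proposition \ref{margin} for the mean $m+u1_C$, with $A=C$, $B=W\setminus C$ and $x=u$. As in the first case, its parameter satisfies $h\ge0$ and $1+h\ge(1+H_u)/2$. The set $C$ wins with margin at least $u$ for the new mean exactly when it wins for the old one. Therefore
$$
e^{-\Lambda}\le\frac{\mu(C)}q\le\exp\Big(1-\frac u{32r}\max\Big\{\sqrt h,\frac u{2r}\Big\}\Big).
$$
It follows that $u\sqrt h\le32r(1+\Lambda)$ and $u\sqrt{1+\Lambda}\le8r(1+\Lambda)$. Since $1+\Lambda+h\ge(1+H)/2$, we obtain
$$
u\le\frac{40\sqrt2\,r(1+\Lambda)}{\sqrt{1+H}}.
$$

The first case applies to the mean $m+u1_C$. By (\ref{eq:first}), a further raise of $\sqrt2K_1r/\sqrt{1+H_u}$ on $C$ pays for the deletion of $N$. As $1+H\le(1+H_u)(1+\Lambda)$, the two raises together are at most $Kr\Lambda/\sqrt{1+H}$.
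\end{proof}

\section{The partition structure}\label{s:partition}

Fix a probability measure $\omega$ with support $T$. We now separate the index set at a single scale $r$.

\begin{prop}\label{cut}
Let $U\subset T$ be nonempty, let $m:U\to\R$, $r>0$, and let $J\ge1$ be an integer. Put $\beta(t)=\omega(B(t,r/8))$. There is a nonempty $U'\subset U$, partitioned into sets of diameter at most $r$ at mutual distances greater than $r/(8J)$, such that
$$
\Phi\Big(U',\,m+\frac{Kr}J\,\chi\Big(\log\frac1\beta\Big)\Big)\ge\Phi(U,m).
$$
\end{prop}

\begin{proof}
We build the parts one at a time, keeping a set $V$ of undecided points. Initially $V=U$. The current index set consists of $V$ and the parts already built. The current mean is $m$ plus the raises made so far. At each step $\mu$ denotes the distribution of the argument maximum for the current index set and mean, and we apply the previous results to that process.

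While $V\ne\emptyset$, choose $z\in V$ with $\beta(z)$ maximal and put
$$
V_i=V\cap B\Big(z,\frac r4+\frac{ir}{8J}\Big),\quad0\le i\le2J,\qquad N_i=V_{i+1}\setminus V_i,\quad0\le i<2J.
$$
Let $W=V_{2J}$, so that $\Di(W)\le r$. We select an index $i<2J$ as described below, declare $V_i$ a part, delete $N_i$, and replace $V$ by $V\setminus V_{i+1}$.

Whatever indices are selected, the procedure terminates, and the parts have the required diameters and mutual distances. Let $U'$ be their union. The successive centers $z_1,z_2,\dots$ are more than $r/4$ apart, so the balls $B(z_l,r/8)$ are disjoint and
\begin{equation}\label{eq:sum}
\sum_{l\ge2}\beta(z_l)\le1-\beta(z_1).
\end{equation}
Similarly, every $t\in U$ with $d(t,z_1)>r/4$ satisfies
\begin{equation}\label{eq:half}
\beta(t)\le\min\{\beta(z_1),1-\beta(z_1)\}\le1/2.
\end{equation}
This applies to all points that are undecided after the first step.

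\smallskip\noindent\emph{The first step.}
Select $i<2J$ with $\mu(N_i)$ minimal. The set $B=W\setminus(V_0\cup N_i)$ has $\mu(B)\ge(2J-1)\mu(N_i)\ge J\mu(N_i)$. By Corollary \ref{delete}, deleting $N_i$ decreases $\Phi$ by at most $K_1r\mu(N_i)$. We recover this loss by raising the mean on $B$ by $K_1r/J$. The points of $B$ satisfy (\ref{eq:half}).

\smallskip\noindent\emph{A later step with $\mu(V_J)>\frac12\beta(z)\mu(W)$.}
The numbers $H_i=\log(\mu(W)/\mu(V_i))$, $J\le i\le2J$, are nonincreasing and lie in $[0,\log(2/\beta(z))]$. Select $J\le i<2J$ with
$$
\sqrt{1+H_i}-\sqrt{1+H_{i+1}}\le\frac1J\sqrt{1+\log\frac2{\beta(z)}}.
$$
By Proposition \ref{exchange} and (\ref{eq:half}), the deletion of $N_i$ is paid for by raising the mean on $V_i$ by $(Kr/J)\sqrt{\log(1/\beta(z))}$. The choice of $z$ ensures that this is at most $(Kr/J)\sqrt{\log(1/\beta(t))}$ for each $t\in V_i$.

\smallskip\noindent\emph{A later step with $\mu(V_J)\le\frac12\beta(z)\mu(W)$.}
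Select $i<J$ with $\mu(N_i)\le\mu(V_J)/J\le\beta(z)/J$. We have $\mu(W\setminus V_J)\ge\mu(V_J)\ge\mu(N_i)$. By Corollary \ref{delete}, deleting $N_i$ decreases $\Phi$ by at most $K_1r\beta(z)/J$. In this case we leave the mean unchanged.

\smallskip
By (\ref{eq:sum}), the steps of the last kind lose at most $(K_1r/J)(1-\beta(z_1))$ in total. At the end we recover this loss by adding that constant to the mean on all of $U'$. This raise is within the allowed bound, since for each $t\in U$,
$$
1-\beta(z_1)\le1-\beta(t)\le\chi(\log(1/\beta(t))).
$$
Apart from this constant, the mean at a point $t$ was raised at most twice: in the first step, and when its own part was built. Each time $\beta(t)\le1/2$, and the raise was at most $(Kr/J)\sqrt{\log(1/\beta(t))}$. It remains to note that $\sqrt x\le2\chi(x)$ for $x\ge\log2$.
\end{proof}

\section{The ultrametric subset}\label{s:ultra}

We prove Theorem \ref{mean}. We may assume that $T$ has at least two points. Put $J=\lfloor D/16\rfloor\ge D/32$ and $r_k=2^{-k}\Di(T)$. Choose $k_0$ such that $r_{k_0}$ is smaller than every nonzero distance in $T$.

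Apply Proposition \ref{cut} successively with $r=r_1,\dots,r_{k_0}$, each time to the set and the raised mean obtained at the previous stage. This gives sets $T=U_0\supset U_1\supset\dots\supset U_{k_0}=:S$ and a partition of each $U_k$, $k\ge1$. The value of $\Phi$ never decreases from one stage to the next. The total raise at a point $t\in S$ is
$$
\frac KJ\sum_{k=1}^{k_0}r_k\,\chi\Big(\log\frac1{\omega(B(t,r_k/8))}\Big)\le\frac{16K}J\,\sigma_\omega(t),
$$
where we compared the $k$-th term with the integral over $(r_k/16,r_k/8)$. This proves the inequality of Theorem \ref{mean}.

For distinct $s,t\in S$ let $k$ be the first index for which $s$ and $t$ lie in different parts of $U_k$, and set $\rho(s,t)=r_{k-1}$. Such an index exists by the choice of $k_0$. A partition that separates $s$ from $t$ separates any third point from at least one of them, so $\rho$ is an ultrametric. Either $k=1$, or $s$ and $t$ lie in the same part of $U_{k-1}$. In both cases $d(s,t)\le r_{k-1}$. On the other hand,
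$$
d(s,t)>\frac{r_k}{8J}=\frac{\rho(s,t)}{16J}.
$$
Hence $d\le\rho\le Dd$ on $S$, and the proof is complete.\qed

\section{Prescribed distributions}\label{s:dual}

Let $\U$ be a family of nonempty subsets that covers $T$. Let $\F_\U(\mu)$ be the supremum of $\E X(\tau)$ over all pairs $(S,\tau)$, where $S\in\U$ is random and independent of $X$, and $\tau\in S$ has distribution $\mu$. For $\U=\{T\}$ this is $\F(\mu)$.

\begin{lema}\label{duality}
The supremum defining $\F_\U(\mu)$ is attained, and
$$
\F_\U(\mu)=\inf_{m:T\to\R}\Big(\max_{S\in\U}\Phi(S,m)-\int m\,d\mu\Big).
$$
\end{lema}

\begin{proof}
For a fixed $S$, a random index $\tau\in S$ is described by the functions $\P(\tau=t\mid g)$, $t\in S$. These families form a weakly compact convex subset of $L^2(\gamma)^S$. Hence the possible pairs consisting of the distribution of $\tau$ and the number $\E X(\tau)$ form a compact convex set. Allowing a random independent $S$ amounts to taking the convex hull of these finitely many sets, which is again compact. Thus the supremum is attained, and $\F_\U$ is finite, concave and upper semicontinuous on the simplex of probability measures. Clearly
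$$
\max_\nu\Big(\F_\U(\nu)+\int m\,d\nu\Big)=\max_{S\in\U}\Phi(S,m),
$$
and the formula follows from the Fenchel--Moreau theorem.
\end{proof}

The next lemma is a lower bound for a fixed distribution, of the kind obtained in \cite{Liu}. We derive the form we need from Theorem \ref{A}.

\begin{lema}\label{fixed}
If $\mu$ has support $T$, then $\int\sigma_\mu\,d\mu\le K\F(\mu)$.
\end{lema}

\begin{proof}
Assume that $T$ has at least two points. Fix $m$ and put $\psi=\Phi(T,m)-m$. Then $\psi\ge0$ and $\E\max_T(X-\psi)=0$, so $\psi$ is not identically zero. By Lemma \ref{duality} it suffices to show $\int\sigma_\mu\,d\mu\le K\int\psi\,d\mu$. Scaling $X$ and $m$, we may assume $\int\psi\,d\mu=1$.

Let $T_2=\{\psi\le4\}$ and $T_j=\{2^{j-1}<\psi\le2^j\}$ for $j\ge3$, and put $p_j=\mu(T_j)$. Then $p_2\ge3/4$ and $\sum_j2^jp_j\le6$. Empty sets $T_j$ are ignored below.

Fix $t_0$ with $\psi(t_0)\le1$, and let $\xi$ be a standard normal variable. For $t\in T_j$, restricting the maximum of $X-\psi$ to $\{t_0,t\}$ gives
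$$
\E\big(d(t,t_0)\xi-2^j\big)_+\le1.
$$
This forces $d(t,t_0)\le d_j:=6\cdot2^j/\sqrt j$. Indeed, otherwise the left side would be at least
$$
2^j\,\P(\xi\ge\sqrt j/3)\ge2^je^{-j/9}/3>1,
$$
where we used $j\ge2$ and $\P(\xi\ge x)\ge e^{-x^2}/3$.

For $t\in T_j$ we split the integral defining $\sigma_\mu(t)$ at $\va=2d_j$. Let $\mu_j$ be $\mu$ conditioned on $T_j$. Since $\E\max_{T_j}X\le2^j$, Theorem \ref{A} gives $\M(\mu_j,\mu_j)\le K2^j$. As $\mu\ge p_j\mu_j$, the radii $\va\le2d_j$ contribute to $\int\sigma_\mu\,d\mu$ at most
$$
\sum_jp_j\Big(K2^j+2d_j\sqrt{\log(1/p_j)}\Big)\le K.
$$
For the last bound, note that $p_jd_j\sqrt{\log(1/p_j)}$ is at most $K2^jp_j$ if $p_j\ge4^{-j}$, and at most $K2^{-j}$ otherwise.

If $t\in T_j$ and $\va>2d_j$, then $B(t,\va)\supset B(t_0,\va/2)\supset T_2$. Hence
$$
\log\frac1{\mu(B(t,\va))}\le2\mu\{s:\ d(s,t_0)>\va/2\}.
$$
Since $\chi(x)\le x$, these radii contribute at most $4\int d(s,t_0)\,\mu(ds)\le4\sum_jp_jd_j\le K$.
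\end{proof}

\begin{proof}[Proof of Theorem \ref{law}]
Replace $T$ by the support of $\mu$. Let $\U$ be the family of nonempty $D$-ultrametric subsets, which contains all singletons. Let $a=(K/D)\sigma_\mu$, with $K$ as in Theorem \ref{mean}. This function does not depend on $m$, so we may substitute $m+a$ for $m$ in Lemma \ref{duality}. Theorem \ref{mean} with $\omega=\mu$ then gives
\begin{align*}
\F_\U(\mu)&=\inf_m\Big(\max_{S\in\U}\Phi(S,m+a)-\int m\,d\mu\Big)-\int a\,d\mu\\
&\ge\inf_m\Big(\Phi(T,m)-\int m\,d\mu\Big)-\int a\,d\mu=\F(\mu)-\frac KD\int\sigma_\mu\,d\mu.
\end{align*}
The last integral is at most $\M(\mu,\mu)$ because $\chi(x)\le\sqrt x$. It is also at most $K\F(\mu)$ by Lemma \ref{fixed}. Any pair $(S,\tau)$ attaining $\F_\U(\mu)$ has the required properties.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $T$ be finite and apply Theorem \ref{law} to $\mu_T$, for which $\F(\mu_T)=\E\max_TX$. The random set is independent of $X$ and contains $\tau$, so one of its values $S$ satisfies $\E\max_SX\ge\E X(\tau)$. This proves (\ref{eq:main}) and (\ref{eq:main2}).

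For a general $T$, choose a finite $T'\subset T$ with $\E\max_{T'}X\ge(1-1/D)\E\sup_TX$ and apply the finite case to $T'$.
\end{proof}

\section{The Euclidean sphere}\label{s:sphere}

We prove Theorem \ref{sphere}. Let $T$ be the unit sphere of $\R^n$, with uniform probability measure $\lambda$, and let $X(t)=\langle g,t\rangle$. Then $\E\sup_TX=\E|g|$. The dimension $n$ will be large, depending only on $D$.

Let $S\subset T$ be nonempty and $D$-ultrametric, with ultrametric $\rho$. The classes of the equivalence relation $\rho(s,t)\le1$ have diameter at most $1$ and mutual distances at least $1/D$. In particular there are finitely many of them. Let $G_1,\dots,G_k$ be their closed Euclidean neighborhoods of radius $1/(4D)$ in $T$. These sets are at mutual distances at least $1/(2D)$. Each lies within distance $5/4<\sqrt2$ of a point of the sphere, so $\lambda(G_i)\le1/8$ for large $n$.

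Suppose that $\lambda(\bigcup_iG_i)\ge1/2$. Then the sets $G_i$ can be divided into two groups, each of total measure at least $1/8$. By L\'evy's concentration inequality, two subsets of the sphere of measure at least $1/8$ are at distance at most $K/\sqrt n$. For large $n$ this is a contradiction.

Hence, with probability at least $1/2$, the point $g/|g|$ is at distance at least $1/(4D)$ from $S$. On this event,
$$
\sup_{t\in S}\langle g,t\rangle\le|g|\Big(1-\frac1{32D^2}\Big).
$$
Off this event the supremum is at most $|g|$. Since $|g|$ and $g/|g|$ are independent, we conclude that $\E\sup_SX\le(1-1/(64D^2))\,\E|g|$.\qed

\end{document}
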